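# Strong and compact relaxations in the original space that approximate every near-optimal set of a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Vyve and Wolsey showed how to replace an extended formulation by a compact system in the original variables that keeps the linear programming bound and the affine hull of the optimal solutions. We extend this from optimal to near-optimal solutions. Suppose that the relaxation projects onto a polytope in $\mathbb R^n$ whose vertices, each written over a common denominator, involve integers of absolute value at most $H$. For any rational objective, we find in polynomial time $O(n\log(nH))$ facet-defining inequalities and equations that keep the bound. For all $\delta\ge0$ simultaneously, they also keep the width of the set of $\delta$-optimal solutions, in every direction, within a factor $O(n^3)$. For a 0/1 polytope with $m$ integral side constraints having polynomially bounded coefficients, the count is $O((m+1)n\log n)$. It drops to $O((m+1)n)$ if arbitrary valid inequalities and a factor $O(n^4)$ are allowed. For $m\le n$, this last count is optimal up to a constant, whatever polynomial factor is allowed.

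## 1 Introduction

Take an integer or mixed integer program

$$z=\min\{cx \mid Ax\ge b,\ x\in X\} \tag{1}$$

with $n\ge2$ variables, $m$ side constraints and rational data. Suppose that $K=\operatorname{conv}(X)$ is available as the projection of $P=\{(x,w)\mid Bx+Dw\ge d\}$. This gives the bound

$$z_{\rm LP}=\min\{cx\mid Ax\ge b,\ Bx+Dw\ge d\}. \tag{2}$$

Van Vyve and Wolsey (2013) asked for a linear program

$$\min\{cx\mid Ax\ge b,\ Cx\ge e\}, \tag{3}$$

with $Cx\ge e$ valid for $K$, that meets three requirements:

(i) it has the value of (2) and nearly the same solutions;

(ii) it can be computed efficiently and has about $n$ new rows;

(iii) these rows are strong.

Their main result (Proposition 3 of their paper) concerns the problem obtained from (2) by deleting the constraints with zero dual value. The optimal set of that problem is an affine space, and they reproduce it exactly. Their inequalities need not define facets, and their number is bounded by the size of $P$ rather than by $n$.

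Branch-and-bound, however, works with all points whose value is better than that of the incumbent, and the incumbent is unknown when the cuts are generated. So let $Y=\{x\in K: Ax\ge b\}$, let $R$ be the feasible region of (3), and for $\delta\ge 0$ put

$$Y_\delta=\{x\in Y: cx\le z_{\rm LP}+\delta\},\qquad R_\delta=\{x\in R: cx\le z_{\rm LP}+\delta\}.$$

We assume that $Y$ is nonempty and bounded. Write $\Omega\preceq_\rho Z$ if $\Omega$ is contained in a translate of $-\rho Z$. We say that (3) has *ratio* $\rho$ if

$$R_\delta\preceq_\rho Y_\delta\quad\text{for every }\delta\ge0. \tag{4}$$

With $\operatorname{width}_h(Z)=\max_Z hx-\min_Z hx$, this implies

$$\operatorname{width}_h(Y_\delta)\le\operatorname{width}_h(R_\delta)\le\rho\operatorname{width}_h(Y_\delta)\quad\text{for all }h\in\mathbb R^n,\ \delta\ge0. \tag{5}$$

Let the *height* $H$ of $Y$ be the least integer such that every vertex has the form $p/q$, with $p$ and $q$ integral, $\|p\|_\infty\le H$ and $1\le q\le H$. We show that $O(n\log(nH))$ facets and equations of $K$, computable in polynomial time, give the value $z_{\rm LP}$ and ratio $O(n^3)$. This count does not depend on $c$. For a 0/1 polytope without side constraints it is $O(n\log n)$.

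Three lines of earlier work are close to this result.

(a) *Recovering the bound.* A dual optimal solution supported on at most $n$ facets and equations can be found in polynomial time (Grötschel et al. 1988). Conforti and Wolsey (2019) almost surely separate a facet or an equation with one linear program. Chen et al. (2023) and Ota et al. (2025) recover Dantzig–Wolfe bounds by cuts, paying attention to the dimension of the optimal face. These results give no bound on the ratio.

(b) *Approximating one polytope.* This is the subject of the quantitative Helly theorems initiated by Bárány et al. (1982); see Brazitikos (2017) and Ivanov and Naszódi (2022), from whom we take the containment in a negative homothet. For example, Almendra-Hernández et al. (2023) show that a full-dimensional polytope $Z$ has at most $2n$ facets defining a set $\Omega\preceq_{2n^2}Z$. For a single level this factor is better than ours. Applying such a theorem at geometrically spaced levels costs $O(n(1+\log\kappa))$ rows, where $\kappa$ is the quotient of the largest and smallest positive gaps $cv-z_{\rm LP}$ at vertices. That bound is already quadratic for the cube with $c_i=2^i$, and is unbounded as $c$ varies.

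(c) *Families of polytopes.* The sets $Y_\delta$ underlie the straight line complexity of Allamigeon et al. (2025). Woodruff and Yasuda (2022) and Makarychev et al. (2023) summarize a growing set of integer points using volume arguments similar in spirit to ours. Here the volume of $Y_\delta$ varies over a range that depends on $c$. The new step is to control it only along a chain of subspaces spanned by cheap vertices, and to let one approximation of the tangent cone handle the remaining directions at all levels.

Section 2 gives the algorithm and its analysis, including a variant with fewer rows that need not define facets. Section 3 uses a precedence-constrained problem to show that, for polynomial ratios, the count of the variant is optimal up to a constant and the count of facets up to a factor $O(\log n)$.

## 2 A selection algorithm

We write inequalities as $g\ge0$ with $g$ affine, and call them *rows*. A finite rational system is *tractable* if each row has polynomial encoding length and, given a point, one can find a violated row or certify feasibility in polynomial time.

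We use the following results of Grötschel et al. (1988, Sects. 6.4–6.5). For a nonempty polyhedron $Z$ with a tractable description, one can in polynomial time:

- **(T1)** optimize over $Z$ and compute $\operatorname{aff}(Z)$, obtaining an optimal vertex and an affine basis of vertices if $Z$ is bounded;
- **(T2)** write a given point of a bounded $Z$ as a convex combination of vertices;
- **(T3)** write an affine function that is nonnegative on $Z$ as a nonnegative constant plus a nonnegative combination of at most $n$ rows.

Since one can optimize over $K$ using $P$, the same sections give a tractable description of $K$ by facet-defining inequalities and equations, each equation being written as two rows. Let $\mathcal G$ consist of this description and $Ax\ge b$.

The part of the problem that concerns only $\operatorname{aff}(Y_0)$ follows from these known tools.

**Observation 1** *Given a tractable description of a nonempty polyhedron $Z\subseteq\mathbb R^n$, bounded or not, one can find in polynomial time at most $2(n-\dim Z)$ rows whose solution set is $\operatorname{aff}(Z)$.*

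*Proof* Apply (T3) to both directions of each equation of $\operatorname{aff}(Z)$. The rows with positive multipliers vanish on $Z$ and define $\operatorname{aff}(Z)$. Delete redundant rows one at a time. The remaining normals form a minimal positive spanning set of a space of dimension $n-\dim Z$. Such a set has at most twice that many elements (Steinitz's theorem; see Davis 1954). □

Let $\mathbb B$ be the Euclidean unit ball. The *size* of an ellipsoid $a+M\mathbb B$ is $|\det M|$, and $\omega(\Omega)$ denotes the largest size of an ellipsoid in $\Omega$. A point in dimension zero has size 1.

Our subroutine is a shallow-cut form of the inscribed ellipsoid method of Tarasov et al. (1988). Its input is an explicit full-dimensional polytope $\Omega\subset\mathbb R^r$, a convex set $Z$, and a rule for cutting off points outside $Z$. For $r=0$ it does nothing.

**Cutting Algorithm**

1. Compute $a+M\mathbb B\subseteq\Omega$ with $\omega(\Omega)\le1.001\,|\det M|$.
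2. Stop if all the *test points* $a\pm\frac14M_i$ lie in $Z$, where $M_1,\dots,M_r$ are the columns of $M$.
3. Otherwise add to $\Omega$ an inequality violated by a test point outside $Z$, and return to 1.

Step 1 takes polynomial time (Tarasov et al. 1988; Khachiyan and Todd 1993). Put $\sigma=28n^{3/2}$. The following algorithmic Helly-type lemma is proved below.

**Lemma 2** *Let $Z\subset\mathbb R^r$, $r\le n$, be a full-dimensional polytope with a tractable description. In polynomial time one can find $O(n\log n)$ rows defining a set $\Omega$, a list of points of $Z$ with convex hull $Z'$, and a point $a\in Z'$, such that*

$$\Omega-a\subseteq-\sigma(Z'-a). \tag{6}$$

### The algorithm

The algorithm builds a set $S\subseteq\mathcal G$. Its output $Cx\ge e$ consists of the rows of $S$ that are not side constraints.

**(i) Affine hulls.** Apply Observation 1 to $Y$, and to $Y_0$ described by $\mathcal G$ and $cx\le z_{\rm LP}$. Put the resulting rows of $\mathcal G$ in $S$.

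Now $R\subseteq\operatorname{aff}(Y)$. We identify $\operatorname{aff}(Y)$ with $\mathbb R^k$ by keeping $k$ of the coordinates, and move the origin to a vertex of $Y_0$. Thus $z_{\rm LP}=0$. Let $L_0=\operatorname{span}(Y_0)$, and let $x^\circ$ be a relative interior point of $Y_0$.

**(ii) Three single polytopes.** Apply Lemma 2 to $Y\subset\mathbb R^k$ and to $Y_0=Y\cap L_0\subset L_0$, and add the rows to $S$. Stop if $Y=Y_0$.

Otherwise let $\pi:\mathbb R^k\to\mathbb R^k/L_0$ be the quotient map and let $\mathcal G^0=\{g\in\mathcal G:g(x^\circ)=0\}$. These rows vanish on $L_0$, as does $c$. So we can define the truncated tangent cone

$$T=\{y\in\mathbb R^k/L_0:\ cy\le1,\ g(y)\ge0\text{ for }g\in\mathcal G^0\}.$$

Given $x$, there is an $\varepsilon>0$ of polynomial encoding length such that all rows outside $\mathcal G^0$ are positive at $x^\circ+\varepsilon x$. The rows violated by this point are then exactly the rows of $\mathcal G^0$ violated by $x$. Hence the description of $T$ is tractable. If $y=\pi(x)\in T$, applying (T2) to $x^\circ+\varepsilon x\in Y$ gives

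$$y=\sum_v\mu_v\frac{\pi(v)}{cv},\qquad\mu\ge0,\quad\sum_v\mu_v=cy\le1, \tag{7}$$

where $v$ ranges over vertices of $Y$ with $cv>0$. Thus $T$ is bounded. It is full-dimensional because it contains a positive multiple of $\pi(Y)$.

Apply Lemma 2 to $T$, obtaining $\Omega^T$, $T'$ and $a$. Add the selected rows of $\mathcal G^0$ to $S$.

**(iii) A chain of subspaces.** Write each listed point of $T'$ in the form (7), and let $V$ be the set of vertices used. Every point of $T'$ then has a representation (7) supported on $V$. Fix such a representation $\mu^*$ of $a$.

Start with a basis of $L_0$ consisting of vertices of $Y_0$. Extend it greedily, scanning $V$ in order of nondecreasing cost. As $T'$ is full-dimensional, this produces a basis $v_1,\dots,v_k$ of $\mathbb R^k$. The subspace

$$L_\delta=\operatorname{span}\{v_i:cv_i\le\delta\}$$

contains $L_0$ and every $v\in V$ with $cv\le\delta$. Hence, for $y\in T'$ with representation $\mu$ and for $\delta>0$, the *lift* $y_\delta=\sum_v\mu_v\min\{1,\delta/cv\}\,v$ satisfies

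$$y_\delta\in Y_\delta,\qquad\pi(y_\delta)-\delta y\in\pi(L_\delta). \tag{8}$$

Let $a_\delta$ be the lift of $a$ given by $\mu^*$. For any affine $g$ that is nonnegative on $Y$, define

$$g_\delta(\ell)=g(\ell)+\sum_v\mu^*_v\min\{1,\delta/cv\}\,g(v).$$

Clearly $g\le g_{\delta'}\le g_\delta$ when $\delta'\le\delta$. Also $g_\delta(\ell)=g(a_\delta+\ell)+\nu g(0)$, where $\nu=\sum_v\mu_v^*\min\{1,\delta/cv\}\in[0,1]$. Therefore

$$g(a_\delta+\ell)\le g_\delta(\ell)\le2g\Big(\frac{a_\delta+\ell}2\Big). \tag{9}$$

Finally, for the current set $S$, put

$$\Omega_\delta=\{\ell\in L_\delta:\ c\ell\le\delta,\ g_\delta(\ell)\ge0\text{ for }g\in S\},$$

$$Z_\delta=\{\ell\in L_\delta:\ c\ell\le\delta,\ \tfrac12(a_\delta+\ell)\in Y\}.$$

Both sets contain $0$ and every $v_i\in L_\delta$, so they are full-dimensional in $L_\delta$. They are bounded: $Z_\delta\subseteq2Y_\delta-a_\delta$, while (9) and the rows selected for $Y$ give $\Omega_\delta\preceq_{2\sigma}Y$.

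**(iv) A sweep through the levels.** Let $\delta_0=\max_Ycx$ and $\delta_j=2^{-j}\delta_0$. Let $J$ be the first index such that $\delta_J<cv$ for all $v\in V$, and

$$\delta_J\sum_v\mu^*_v\frac{g(v)}{cv}\le g(x^\circ) \tag{10}$$

for every $g$ selected in step (ii) with $g(x^\circ)>0$.

For $\delta=\delta_0,\dots,\delta_J$ in turn, run the Cutting Algorithm on $\Omega_\delta$ and $Z_\delta$. When a test point $\ell$ is outside $Z_\delta$, find $g\in\mathcal G$ violated by $\frac12(a_\delta+\ell)$ and add it to $S$. By (9), this removes $\ell$ from $\Omega_\delta$.

### Properties of the relaxation

Our main result is the following.

**Proposition 3** *Let $Y$ be a nonempty polytope of height $H$ and let $c$ be rational. The algorithm runs in deterministic time polynomial in the encoding length of (2). It returns $O(n\log(nH))$ inequalities, each of which defines a facet of $K$ or holds with equality on $K$. Moreover:*

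*(a) the linear program (3) has value $z_{\rm LP}$, and at most $2(n-\dim Y_0)$ of its rows already give this value, with optimal set exactly $\operatorname{aff}(Y_0)$;*

*(b) the linear program (3) has ratio $O(n^3)$.*

The affine space reproduced by Van Vyve and Wolsey always contains $\operatorname{aff}(Y_0)$, so (a) gives their conclusion in its sharpest form. The new content is (b), together with the count. If facets are not required, the count can be reduced.

**Proposition 4** *Under the same assumptions, for every integer $\theta\ge2$ one can compute in polynomial time $O(n+n\log(nH)/\log\theta)$ inequalities valid for $K$ that satisfy (a) and give ratio $O(\theta n^3)$.*

The proofs rest on three geometric lemmas. The second is due in substance to Tarasov et al. (1988). The third is the exchange argument of Lenstra (1983) and Awerbuch and Kleinberg (2008). We prove them in the form needed here.

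**Lemma 5** *Suppose that a compact convex set $\Omega\subset\mathbb R^r$ contains an $(r-1)$-dimensional ellipsoid of size $s$ in a hyperplane, and a point $p$ at distance $t$ from that hyperplane. Then $\omega(\Omega)\ge st/(6r)$.*

*Proof* Write the ellipsoid as $u+E$, with $E$ centered at the origin. By convexity, $\Omega$ contains $u+\tau(p-u)+(1-1/r)E$ for $0\le\tau\le1/r$. These sets form a cylinder, which contains an ellipsoid of size $(1-1/r)^{r-1}s\cdot t/(2r)\ge st/(6r)$. □

**Lemma 6** *Each cut of the Cutting Algorithm multiplies $\omega(\Omega)$ by at most $0.999$. On termination, (6) holds with $Z'$ the convex hull of the test points.*

*Proof* Choose coordinates in which the computed ellipsoid is $\mathbb B$, so that $1\le\omega(\Omega)\le1.001$. Suppose that an ellipsoid $u+M\mathbb B\subseteq\Omega$ with $\det M>0.999$ survives the cut. We may take $M$ symmetric positive definite, with eigenvalues $\alpha_i$.

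By convexity, $\frac12u+\frac12(I+M)\mathbb B\subseteq\Omega$. Hence

$$\prod_i\frac{1+\alpha_i}{2\sqrt{\alpha_i}}\le\frac{1.001}{\sqrt{0.999}}<1.002.$$

Each factor is at least 1, and exceeds $1.01$ if $\alpha_i\notin[\frac34,\frac43]$. So all eigenvalues lie in this interval. The surviving ellipsoid therefore contains $u+\frac34\mathbb B$. It misses a point of norm at most $\frac14$, so $\|u\|>\frac12$.

Let $h^Tx\le\beta$ be valid for $\Omega$ before the cut. Then $\|h\|\le\beta$ and $\|Mh\|\le\beta-h^Tu$. Multiplying these inequalities and using Cauchy–Schwarz gives

$$h^T\big(M+\tfrac14uu^T\big)h\le\big(\beta-\tfrac12h^Tu\big)^2,\qquad\text{where }\beta-\tfrac12h^Tu\ge0.$$

Thus $\frac12u+(M+\frac14uu^T)^{1/2}\mathbb B\subseteq\Omega$. The square of its size is

$$\det M\,\big(1+\tfrac14u^TM^{-1}u\big)\ge0.999\big(1+\tfrac3{64}\big)>1.001^2,$$

a contradiction.

For the second statement, apply Lemma 5 to a point $p\in\Omega$ and the central section of $\mathbb B$ orthogonal to $p$. It gives $\|p\|\le7r$. The convex hull of the test points contains $\mathbb B/(4\sqrt r)$, and (6) follows. □

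**Lemma 7** *Let $Z\subset\mathbb R^r$ be a full-dimensional polytope with a tractable description. In polynomial time one can find a simplex $Z'\subseteq Z$ whose barycentric coordinates satisfy $|\lambda_i|\le2$ on $Z$. If $a$ is its barycenter and $\Gamma\ge1$, then*

$$\{x:\lambda_i(x)\le\Gamma\text{ for all }i\}-a\subseteq-((r+1)\Gamma-1)(Z'-a).$$

*Proof* Start with affinely independent vertices $p_0,\dots,p_r$. While (T1) finds a vertex with $|\lambda_i|>2$, substitute it for $p_i$. Each exchange more than doubles the volume. Since vertices have polynomial encoding length, there are polynomially many exchanges. The inclusion follows from the identity $x=(r+1)\Gamma a-\sum_i(\Gamma-\lambda_i(x))p_i$. □

*Proof of Lemma 2* Assume $r\ge1$. We first obtain $2r$ starting rows, following the argument of Almendra-Hernández et al. (2023).

Take the simplex of Lemma 7, place the origin at its barycenter, and set $s=2r+1$. Applying (T3) to each $2-\lambda_i$ gives polynomially many rows $q_jx\le1$. They define a polytope $\Omega^0$ with

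$$Z\subseteq\Omega^0\subseteq-sZ\subseteq-s\Omega^0.$$

By the same exchange argument, choose a basis $q_1,\dots,q_r$ among the $q_j$ in which every $q_j$ has coordinates in $[-2,2]$. The inequality $-\sum_{i\le r}q_ix\le rs$ is valid for $\Omega^0$, so linear programming gives at most $r$ rows that imply it.

Let $\Omega^1$ be defined by these rows and the $r$ basis rows. On $\Omega^1$ we have

$$\sum_{i\le r}|q_ix|\le\sum_{i\le r}(2-q_ix)\le r(s+2).$$

Hence $\Omega^1\subseteq2r(s+2)\Omega^0$, and $\omega(\Omega^1)\le(30r^3)^r\omega(Z)$.

Now run the Cutting Algorithm from $\Omega^1$, cutting with rows of $Z$. Throughout, $\omega(\Omega)\ge\omega(Z)$. By Lemma 6, it stops after $O(n\log n)$ cuts and yields (6). □

*Proof of Proposition 3* Consider the rows of $\mathcal G$ selected for $Y_0$ in step (i). They hold on $\operatorname{aff}(Y_0)$. Any solution of them with $cx\le z_{\rm LP}$ lies in $\operatorname{aff}(Y_0)$, where $cx=z_{\rm LP}$. This proves (a).

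Steps (i) and (ii) select $O(n\log n)$ rows and give $R\preceq_\sigma Y$. This settles the case $Y=Y_0$, so assume $Y\ne Y_0$.

**Claim 1.** *Step (iv) adds $O(n\log(nH))$ rows in total.*

Measure sizes in each $L_\delta$ in the coordinates given by its basis vectors $v_i$.

In the original coordinates, $Y$ lies in a cube of side $2H$. By Hadamard's inequality, its inscribed ellipsoids have size at most $H^k$ there. The determinant of $v_1,\dots,v_k$ equals, up to sign, that of the $k+1$ vectors $(1,p/q)$ associated with the corresponding vertices before translation. Its absolute value is therefore at least $H^{-(k+1)}$. Since $\Omega_{\delta_0}\preceq_{2\sigma}Y$, at the start of the sweep

$$\omega(\Omega_{\delta_0})\le(2\sigma)^kH^{2k+1}.$$

When the level changes, the monotonicity of $g_\delta$ gives

$$\Omega_{\delta_{j+1}}\subseteq\Omega_{\delta_j}\cap L_{\delta_{j+1}}.$$

If the dimension is unchanged, $\omega$ does not increase. Otherwise drop the basis vectors one at a time. Each belongs to $\Omega_{\delta_j}$ and is at distance 1 from the span of the others. By Lemma 5, each drop multiplies $\omega$ by at most $6n$.

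Now stop the sweep at any moment, after $N$ cuts, and drop the remaining basis vectors in the same way. We reach the set $\{0\}$, of size 1, after exactly $k$ drops in all. By Lemma 6,

$$1\le0.999^N(12n\sigma)^kH^{2k+1}. \tag{11}$$

This proves the claim.

The points $x^\circ$ and $a$, the vertices in $V$ and the weights $\mu^*$ have polynomial encoding length, so $J$ is polynomially bounded. Every polytope met in the sweep is described by these data, a level $\delta_j$, and rows of $\mathcal G$. Encoding lengths therefore do not accumulate, and the running time is polynomial.

**Claim 2.** *If $\delta>0$ and $\Omega_\delta\preceq_\tau Y_\delta$ for the final set $S$, then $R_\delta\preceq_{\sigma+(1+\sigma)\tau}Y_\delta$.*

Let $\Omega_\delta\subseteq p-\tau Y_\delta$ and take $x\in R_\delta$. The rows of $\mathcal G^0$ are homogeneous, so $\pi(x)/\delta\in\Omega^T$. By (6), there is $y\in T'$ with

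$$\pi(x)/\delta+\sigma y=(1+\sigma)a.$$

Let $y_\delta$ be a lift of $y$. By (8) and $L_0\subseteq L_\delta$, the point

$$\ell=\frac{x+\sigma y_\delta}{1+\sigma}-a_\delta$$

lies in $L_\delta$. By convexity, $a_\delta+\ell\in R_\delta$. As $ca_\delta\ge0$, this gives $c\ell\le\delta$, and (9) gives $g_\delta(\ell)\ge0$ for all $g\in S$. So $\ell\in\Omega_\delta$, and

$$x=(1+\sigma)(a_\delta+\ell)-\sigma y_\delta\in(1+\sigma)(a_\delta+p)-\big((1+\sigma)\tau+\sigma\big)Y_\delta.$$

The translation does not depend on $x$, which proves the claim.

It remains to check (4) at every level. Put $\rho'=2\sigma^2+3\sigma$.

- *Levels $\delta\ge\delta_0$.* Here $R_\delta\subseteq R\preceq_\sigma Y=Y_\delta$.

- *Levels $\delta=\delta_j$.* At the end of this pass, $\Omega_\delta\preceq_\sigma Z_\delta\subseteq2Y_\delta-a_\delta$. Later rows only shrink $\Omega_\delta$. Claim 2 with $\tau=2\sigma$ gives $R_\delta\preceq_{\rho'}Y_\delta$.

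- *Levels $\delta_{j+1}<\delta<\delta_j$ with $j<J$.* We have $R_\delta\subseteq R_{\delta_j}$, and $Y_{\delta_j}\subseteq2Y_\delta$ because $0\in Y_0$. Hence $R_\delta\preceq_{2\rho'}Y_\delta$.

- *Levels $0<\delta<\delta_J$.* Now $L_\delta=L_0$. Take $\ell\in\Omega_\delta$ and a row $g$ selected for $Y_0$ in step (ii). If $g(x^\circ)=0$, then $g$ vanishes on $L_0$. Otherwise (10) gives $g(\ell)+g(x^\circ)\ge g_\delta(\ell)\ge0$. In both cases $g$ is nonnegative at $\frac12(\ell+x^\circ)$. So $\Omega_\delta\preceq_{2\sigma}Y_0\subseteq Y_\delta$, and Claim 2 gives $R_\delta\preceq_{\rho'}Y_\delta$.

- *Level $\delta=0$.* If $x\in R_0$, the bounded set $\Omega^T$ contains all positive multiples of $\pi(x)$. Thus $x\in L_0$, and the rows selected for $Y_0$ give $R_0\preceq_\sigma Y_0$.

The ratio is therefore at most $4\sigma^2+6\sigma=O(n^3)$. □

*Proof of Proposition 4* We allow $S$ to contain nonnegative combinations of rows of $\mathcal G$. In the output we delete from each combination the part coming from $Ax\ge b$. What remains is valid for $K$, and $R$ still satisfies every member of $S$. Steps (i) and (iii) are unchanged, and we now put $\sigma=2n+1$.

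In step (ii), take the simplex of Lemma 7 for each of the three polytopes. Apply (T3) to each $2-\lambda_i$, and add the resulting combination of rows of $\mathcal G$ to $S$ as a single inequality. For $T$, the row $cy\le1$ is left out of the combination and kept in $\Omega^T$. This uses $O(n)$ inequalities, and Lemma 7 gives (6).

In step (iv), at level $\delta$, take the simplex of Lemma 7 for $Z_\delta$. This polytope has the tractable description $c\ell\le\delta$, $g(\frac12(a_\delta+\ell))\ge0$ for $g\in\mathcal G$. Put $\Gamma=2+12n\theta$.

While linear programming finds $\ell\in\Omega_\delta$ and $i$ with $\lambda_i(\ell)>\Gamma$, perform the following round. Apply (T3) to $2+\lambda_i$ and $2-\lambda_i$, and add the two corresponding combinations of rows of $\mathcal G$ to $S$. By (9), the new $\Omega_\delta$ satisfies $|\lambda_i|\le2$. The added inequalities depend only on $Z_\delta$ and $i$, so they have polynomial encoding length.

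Each round divides $\omega(\Omega_\delta)$ by at least $\theta$. Indeed, choose coordinates in which a largest ellipsoid of the new set is $\mathbb B$. Then $|\lambda_i(0)|\le2$ and the gradient of $\lambda_i$ has norm at most 2. Hence $\|\ell\|\ge6n\theta$, and by Lemma 5 the old set contains an ellipsoid of size at least $\theta$.

Thus (11) holds with $\theta^{-N}$ in place of $0.999^N$, where $N$ counts the rounds. This gives the stated number of inequalities.

At the end of a pass, Lemma 7 gives $\Omega_\delta\preceq_{(n+1)\Gamma}Z_\delta$. So Claim 2 applies with $\tau=2(n+1)\Gamma=O(\theta n^2)$. The other levels are treated as before, and the ratio is $O(\theta n^3)$. □

For integral polytopes, the height is controlled by the side constraints.

**Corollary 8** *Let $K$ be a polytope with integral vertices in $[-U,U]^n$, let $A$ and $b$ be integral with $|A_{ij}|\le\alpha$, where $U,\alpha\ge1$, and let $Y\neq\emptyset$. Then $H\le U(2n^2U\alpha)^m$.*

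*In particular, suppose that $U$ and $\alpha$ are bounded by a fixed polynomial in $n$. Then, for every rational $c$, $O((m+1)n\log n)$ facets and equations give ratio $O(n^3)$, and $O((m+1)n)$ valid inequalities give ratio $O(n^4)$.*

*Proof* Let $v$ be a vertex of $Y$, lying in the relative interior of a $j$-dimensional face of $K$. Within the affine hull of this face, $v$ is determined by $j$ tight side constraints. So $j\le\min\{m,n\}$.

Write $v=p_0+\sum_{i=1}^jt_i(p_i-p_0)$ with affinely independent vertices $p_i$ of the face. Then $t$ solves a nonsingular integral system whose matrix has entries of absolute value at most $2nU\alpha$. The absolute value of its determinant is a common denominator for $v$, and is at most $(2n^2U\alpha)^m$. Now apply Proposition 3, and Proposition 4 with $\theta=n$. □

Because all levels are covered, the same cuts remain useful when the objective is perturbed.

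**Corollary 9** *Let (3) have value $z_{\rm LP}$ and ratio $\rho$, and let $x^*\in Y_0$. If $x^*$ is within $\beta\ge0$ of optimal over $Y$ for both objectives $c\pm h$, then it is within $\beta$ of optimal over $R$ for both objectives $c\pm h/(2\rho)$.*

*Proof* Move the origin to $x^*$. The hypothesis says that $|hx|\le cx+\beta$ on $Y$. For $x\in R$, put $\delta=cx\ge0$. Both $0$ and $x$ lie in $R_\delta$, so (5) gives $|hx|\le2\rho(cx+\beta)$. □

**Observation 10** *If polynomial running time is not required, Proposition 3 holds with ratio $O(n^2)$.*

*Proof* In the Cutting Algorithm, test every point of $a+\frac14M\mathbb B$. The proof of Lemma 6 then gives (6) with $\sigma=28n$ and $Z'=Z$. Let $V$ consist of all non-optimal vertices. The rest of the proof is unchanged. □

## 3 The compact reformulation of a precedence-constrained problem

We now show that the numbers of rows obtained above are close to best possible. The lower bounds apply to arbitrary valid inequalities, and assume only the width condition (5).

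Fix integers $p\ge t\ge1$ and $\rho\ge1$, and put $J=2t$ and $\Delta=(5\rho)^2$. The problem has binary variables $x_1,\dots,x_p$, $l_0,\dots,l_J$ and $u_0,\dots,u_J$. The set $X$ is defined by the precedence constraints

$$l_j\le x_i\le u_j\quad\forall\, i,j.$$

By total unimodularity, these constraints and the bounds describe $K$. Two extra variables give a tight extended formulation with $O(n)$ rows:

$$0\le l_j\le w_1\le x_i\le w_2\le u_j\le1\quad\forall\, i,j.$$

Write $s_j$ for $2(u_j-l_j)$. The objective is to minimize $s_0$, and the side constraints are

$$\begin{aligned}
l_j+u_j&=1&&0\le j\le J,\\
\Delta s_{j-1}-(\Delta^2+1)s_j+\Delta s_{j+1}&=0&&1\le j\le J-1,\\
\Delta^2s_0-\Delta s_1&=\Delta^2-1,\\
s_0&\ge1.
\end{aligned}$$

Counting each equation twice, we have $n=p+4t+2$ and $m=8t+3$. The coefficients are integers of absolute value $O(\rho^4)$.

**Proposition 11** *For this instance, every system $Cx\ge e$ valid for $K$ that satisfies (5) has at least $p(t+1)\ge(m+1)n/56$ rows.*

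There is a similar bound in terms of the height.

**Proposition 12** *For all integers $n\ge2$ and $\rho\ge1$, there are instances without side constraints, with $K\subset\mathbb R^n$ an integral polytope of arbitrarily large height $H$, for which (5) requires at least $(n-1)\log H/(4\log(5\rho))$ valid inequalities.*

Both follow from one lemma. As in lower bounds on straight line complexity, the point is that a single affine function cannot follow a concave function over many scales.

**Lemma 13** *Let $p,J\ge1$, $\bar y>0$, $\Delta=(5\rho)^2$ and $\psi(y)=\min_{0\le j\le J}(\Delta^{-j}+\Delta^jy)$. Consider minimizing $y$ over*

$$W=\{(\xi,y)\in\mathbb R^p\times[0,\bar y]:\ \|\xi\|_\infty\le\psi(y)\}.$$

*Let $I=\{j:0\le j\le J,\ \Delta^{-2j}\le\bar y\}$. Any relaxation of $W$ satisfying (5) has at least $p|I|$ inequalities that involve $\xi$.*

*Proof* Put $y_j=\Delta^{-2j}$. Then $\psi(y)\ge2\sqrt y$ and $\psi(y_j)=2\Delta^{-j}$. A valid inequality involving $\xi$ can be written $h\xi\le\gamma(y)$, where $\|h\|_1=1$ and $\gamma$ is affine with $\gamma\ge\psi$ on $[0,\bar y]$. Call it *active* at $j\in I$ if $\gamma(y_j)<4\rho\Delta^{-j}$.

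Suppose that it is active at $i$ and at $j>i$. The point $y=\Delta^{-i-j}$ is a convex combination of $y_j$ and $y_i$, with weight at most $\Delta^{i-j}$ on $y_i$. Hence

$$2\Delta^{-(i+j)/2}\le\gamma(y)\le\gamma(y_j)+\Delta^{i-j}\gamma(y_i)<8\rho\Delta^{-j}.$$

This gives $\Delta^{1/2}<4\rho$, a contradiction. So each inequality is active at no more than one index.

Suppose that fewer than $p$ inequalities are active at some $j\in I$. Choose $\xi$ orthogonal to their vectors $h$, with $\|\xi\|_\infty=4\rho\Delta^{-j}$. Both points $(\pm\xi,y_j)$ satisfy the whole relaxation. At level $\delta=y_j$, some coordinate of $\xi$ therefore has width at least $8\rho\Delta^{-j}$ on the relaxation. Its width on $W$ at that level is $4\Delta^{-j}$, which contradicts (5). □

*Proof of Proposition 11* The solutions of the side equations are

$$s_j=\Delta^{-j}+\Delta^jy,\qquad u_j=\tfrac12+\tfrac14s_j,\qquad l_j=\tfrac12-\tfrac14s_j,$$

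with $y\in\mathbb R$. Put $\xi_i=4x_i-2$. The remaining constraints become $y\ge0$ and $|\xi_i|\le s_j\le2$, and the objective becomes $1+y$.

So $Y$ is the polytope $W$ with $\bar y=\min_j(2-\Delta^{-j})\Delta^{-j}\ge\Delta^{-2t}$, and $I\supseteq\{t,\dots,2t\}$. No side constraint involves $\xi$, so Lemma 13 gives $p(t+1)$ rows. Finally, $n\le7p$ and $m+1\le8(t+1)$. □

*Proof of Proposition 12* Take $p=n-1$, $\bar y=1$ and any $J\ge1$. At a vertex of $W$, each $\xi_i$ equals $\pm\psi(y)$, and $y$ is $0$, $1$ or a breakpoint $\Delta^{-2j-1}$ with $0\le j<J$.

Thus $K=\Delta^{2J}W$ is integral, with height $H=2\Delta^{2J}\le\Delta^{2J+2}$. Lemma 13 requires $(n-1)(J+1)$ rows, and $J+1\ge\log H/(4\log(5\rho))$. □

Now let $\rho$ be any fixed polynomial in $n$. For $11\le m\le n$, take $t=\lfloor(m-3)/8\rfloor$ and $p=n-4t-2$, and pad with trivial side constraints. The coefficients are polynomially bounded, and Proposition 11 requires $\Omega((m+1)n)$ rows. For smaller $m$, boundedness of $R$ already requires $n+1-m$ rows. This matches the second count in Corollary 8, and matches the first up to a factor $O(\log n)$. Proposition 12 does the same for Proposition 4 with $\theta=n$ and for Proposition 3.

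**Example 14** A standard probabilistic argument shows that a compact relaxation cannot in general have constant ratio. Let $K=\{x:\|x\|_1\le1\}$, which has an extended formulation of size $O(n)$, and let $c=0$ and $m=0$.

Take $N$ valid inequalities $hx\le\beta$, scaled so that $\|h\|_\infty=1$ and hence $\beta\ge1$. Put $\lambda=\sqrt{2n\ln(4N)}$. By Hoeffding's inequality, some $s\in\{-1,1\}^n$ satisfies $|hs|\le\lambda$ for all of them. Then $\pm s/\lambda\in R$, and (5) in the direction $s$ gives

$$\rho\ge\sqrt{\frac{n}{2\ln(4N)}}.$$

## 4 Final remarks

For a bounded relaxation, $O(n\log(nH))$ facets and equations carry not only the bound of the extended formulation, but also the shape of every near-optimal set up to a polynomial factor. The algorithm relies on the ellipsoid method, and we make no claim about its practical performance.

Three questions remain open. The first is whether $O(n)$ facets give a polynomial ratio for every 0/1 polytope, as $O(n)$ valid inequalities do. The second is the best ratio attainable with $O(n\log(nH))$ rows, which by Example 14 and Observation 10 lies between orders $\sqrt{n/\log n}$ and $n^2$. The third concerns unbounded $Y$: Observation 1 still gives the value and the affine hull of the optimal face whenever the optimum is finite, but the volume count in Claim 1 no longer applies.

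## References

Allamigeon X, Dadush D, Loho G, Natura B, Végh LA (2025) Interior point methods are not worse than simplex. SIAM J Comput; preliminary version in FOCS 2022

Almendra-Hernández VH, Ambrus G, Kendall M (2023) Quantitative Helly-type theorems via sparse approximation. Discrete Comput Geom 70; arXiv:2108.05745

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. J Comput Syst Sci 74:97–114

Bárány I, Katchalski M, Pach J (1982) Quantitative Helly-type theorems. Proc Am Math Soc 86:109–114

Brazitikos S (2017) Quantitative Helly-type theorem for the diameter of convex sets. Discrete Comput Geom 57:494–505

Chen R, Günlük O, Lodi A (2023) Recovering Dantzig–Wolfe bounds by cutting planes. arXiv:2301.13149

Conforti M, Wolsey LA (2019) "Facet" separation with one linear program. Math Program 178:361–380

Davis C (1954) Theory of positive linear dependence. Am J Math 76:733–746

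Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin

Ivanov G, Naszódi M (2022) A quantitative Helly-type theorem: containment in a homothet. SIAM J Discrete Math 36:951–957

Khachiyan LG, Todd MJ (1993) On the complexity of approximating the maximal inscribed ellipsoid for a polytope. Math Program 61:137–159

Lenstra HW (1983) Integer programming with a fixed number of variables. Math Oper Res 8:538–548

Makarychev Y, Manoj NS, Ovsiankin M (2023) Near-optimal streaming ellipsoidal rounding for general convex polytopes. arXiv:2311.09460

Ota MJ, Fukasawa R, Kazachkov AM (2025) Approximating value functions via corner Benders' cuts. arXiv:2509.21758

Tarasov SP, Khachiyan LG, Erlikh II (1988) The method of inscribed ellipsoids. Soviet Math Dokl 37:226–230

Van Vyve M, Wolsey LA (2013) Strong and compact relaxations in the original space using a compact extended formulation. EURO J Comput Optim 1:71–80

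Woodruff DP, Yasuda T (2022) High-dimensional geometric streaming in polynomial space. In: Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science
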